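# Continuously Moving Galerkin Bases for Hybrid-Type Parabolic PDEs: A Lower Bound and the Sharp Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For parabolic problems whose solution manifold has Kolmogorov widths $O(N^{-\alpha})$ and whose time slices have widths $O(N^{-\beta})$, $\alpha\le 1<\beta$, the time-dependent Deep Orthogonal Decomposition (DOD) reaches the faster rate by learning both a moving basis and its coefficients. We determine how much of this rate survives when the coefficient network is replaced by Galerkin projection. Let the solution have $r$ bounded derivatives, let the eigenvalues of the elliptic part grow like $j^s$, and measure widths, derivatives and the mean-square error in the energy norm. Then the best absolutely continuous basis has the worst-case convergence exponent
$$\gamma=\max\Big\{\alpha,\ \min\Big\{\beta,\ \frac{2\beta+1+s}{2+1/\beta+1/r}\Big\}\Big\},$$
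which is smaller than $\beta$ exactly when $\beta>rs$. The lower bound holds for every such basis, even one chosen with full knowledge of the solution. It uses a linear equation with a source term, at least $1+r/\beta$ slice parameters, and a full order dimension that is at least a constant multiple of the number of modes. The upper bound allows Lipschitz nonlinearities. It matches up to a constant for $s=0$ and up to a power of a logarithm for $s>0$. We also show that discontinuous resets of the reduced state restore the exponent $\beta$, and that Galerkin projection onto the optimal DOD itself has no worst-case convergence rate for $r=1$, $s=0$.

## 1 Introduction

Moving fronts make it difficult to approximate all solutions of a parametrized evolution problem by one small linear space. A common remedy is to let the space depend on time; see [3] for a survey. Such a model needs two ingredients: a moving space that stays close to the solutions, and a way to compute coordinates in it.

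The *Deep Orthogonal Decomposition* of Franco, Manzoni, Zunino and Hesthaven [2] represents an adaptive basis by a neural network. Kotowski and Ohlberger [1] extend it to parabolic problems of *hybrid type*. These have parameters $\mu\in\mathbb R^p$ and $\nu\in\mathbb R^q$, and the slices with fixed $(\mu,t)$ have widths $O(N^{-\beta})$. Up to sampling, pre-reduction and network errors, their models with $N'$ modes have error $O(N'^{-\beta})$ [1, Theorem 3]. The coordinates come from a second network, whose size bound carries the factor $\varepsilon^{-(p+q+1)}$, against $\varepsilon^{-(p+1)}$ for the basis [1, Theorems 5 and 6]. A natural improvement is to drop that network and compute the coordinates by Galerkin projection. For stationary coercive problems, Céa's lemma shows that this preserves the rate.

Galerkin projection onto moving spaces is well established. Billaud-Friess and Nouy [4] give a formulation with a posteriori bounds, and Song, Mirollo and Engelbrecht [5] use it with learned spaces. It is also part of dynamical low-rank and dynamically orthogonal approximation [6, 7]. The standard a priori bounds for those methods need either control of the smallest retained singular value [6, 8] or an almost tangential vector field [9]. They can fail otherwise, as discussed in [10]. Recent thresholding and truncation schemes have ranks bounded in terms of best approximation ranks [10, 11]. For finite elements, Dupont [12] showed that frequent mesh changes can destroy convergence.

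The negative results in this literature concern particular rules for changing the space, and leave open whether a better rule would succeed. To our knowledge, no lower bound beyond the slice widths was known that applies to all continuously moving Galerkin bases.

In this article we prove such a bound and show that its exponent is sharp. For problems with a source term, under the assumptions of Section 2, the exponent is
$$\gamma=\max\{\alpha,\min\{\beta,\gamma_*\}\},\qquad \gamma_*=\frac{2\beta+1+s}{2+1/\beta+1/r}.\tag{1.1}$$
The lower bound (Theorem 5) is our main result. It needs $q\ge 1+r/\beta$ and a sufficiently large full order dimension. For the planar heat equation with Lipschitz solutions and $q\ge2$, it gives $\gamma=2\beta(\beta+1)/(3\beta+1)<\beta$ for every $\beta>1$. The cause is that a continuously moving basis cannot discard an outdated coefficient. It can only carry the coefficient along or dissipate it, and both contribute to the error in the energy norm.

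Section 2 fixes the problem class and Section 3 defines the reduced models. Section 4 contains the upper bound, the lower bound, and a comparison with discontinuous models. Section 5 gives examples. Two auxiliary proofs are in the Appendix.

## 2 Mathematical Formulation of the Problem

Let $H=\mathbb R^{N_h}$ carry the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of the mass matrix. We write $P_X$ for the orthogonal projector onto a subspace $X$. After multiplication by the inverse mass matrix, the full order model of [1] reads
$$\dot u+\mathcal A(u;\nu)=f(t;\nu),\qquad u(0)=u_0(\nu),\qquad t\in[0,1],\quad \nu\in\Theta'=[0,1]^q.\tag{2.1}$$
The Galerkin equations for different $\mu$ are uncoupled, so we fix $\mu$ and omit it. Our lower bounds extend to any $p$ by taking data independent of $\mu$. Our upper bounds hold for each $\mu$ separately. We count modes, not network weights.

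**Assumption 1 (Energy norm).** The self-adjoint operator $\Lambda$ on $H$ has orthonormal eigenvectors $e_j$ and eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$ with
$$\kappa^{-1}j^s\le\lambda_j\le\kappa j^s$$
for some $s\ge0$ and $\kappa\ge1$. We set $\|x\|_\Lambda=\langle\Lambda x,x\rangle^{1/2}$.

A spectral discretization of $I-\Delta$ on a $d$-dimensional box has $s=2/d$. The choice $\Lambda=I$ has $s=0$ and gives the norm used in [1].

**Assumption 2 (Parabolicity).** The operator $\mathcal A$ is measurable in $\nu$. There is $\ell\ge1$ such that, for all $\nu$ and all $x,y,z\in H$,
$$\langle\mathcal Ax-\mathcal Ay,z\rangle\le\ell\|x-y\|_\Lambda\|z\|_\Lambda,\qquad \langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge\ell^{-1}\|x-y\|_\Lambda^2-\ell\|x-y\|^2 .$$

For $\Lambda=I$, this holds for every uniformly Lipschitz $\mathcal A$. The Kolmogorov $N$-width of a compact set $S\subset H$ is
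$$d_N(S)=\min_{\dim E\le N}\ \max_{x\in S}\ \min_{y\in E}\|x-y\|_\Lambda .$$

**Assumption 3 (Hybrid type).** Let $\mathcal S_t=\{u(t,\nu):\nu\in\Theta'\}$ and $\mathcal S=\bigcup_t\mathcal S_t$. There are $0<\alpha\le1<\beta$, an integer $r\ge1$ and $L\ge2$ such that:

1. $d_N(\mathcal S)\le LN^{-\alpha}$ and $\sup_t d_N(\mathcal S_t)\le LN^{-\beta}$ for all $N\ge1$;
2. $\|u\|_\Lambda\ge1$, and all weak derivatives of $u$ in $(t,\nu)$ of order $0,\dots,r$ are bounded by $L$ in $\|\cdot\|_\Lambda$.

For $\Lambda=I$ and $r=1$, these are Assumptions 1 and 3 of [1], up to normalization.

For a given $\Lambda$ as in Assumption 1, let $\mathcal K$ be the class of problems (2.1) that satisfy Assumptions 2 and 3. We denote by $E_n(t)$ a space attaining $d_n(\mathcal S_t)$. The constants $C$ and $N_0$, and those hidden in $\lesssim$, depend only on $\alpha,\beta,r,s,q,\kappa,\ell,L$. In particular, they are independent of $N_h$.

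## 3 Moving bases and resulting Reduced Order Models

**Definition 1 (Continuous Galerkin ROM).** A *continuous basis with $D$ modes* is an absolutely continuous family of isometries $V(t):\mathbb R^D\to H$, independent of $\nu$. Put $P(t)=V(t)V(t)^*$. The Galerkin solution $\hat u(t,\nu)\in\operatorname{ran}V(t)$ is defined by
$$P(t)\big(\dot{\hat u}+\mathcal A\hat u-f\big)=0,\qquad \hat u(0)=P(0)u_0 .\tag{3.1}$$

This is the model of [4]. With $\hat u=Vz$ it becomes the uniquely solvable system
$$\dot z+V^*\dot Vz=V^*\big(f-\mathcal A(Vz)\big).\tag{3.2}$$
We impose no bound on the speed of $V$. A ReLU network followed by Gram–Schmidt orthonormalization, as in the DOD, is a continuous basis whenever its raw output has full rank on $[0,1]$.

For $\mathcal A=\Lambda$, testing (3.1) with $\hat u$ gives an identity in which the motion of the basis does not appear:
$$\tfrac12\tfrac{d}{dt}\|\hat u\|^2+\|\hat u\|_\Lambda^2=\langle Pf,\hat u\rangle .\tag{3.3}$$

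**Definition 2 (Galerkin ROM with resets).** Take times $0=t_0<\dots<t_K=1$ and spaces $X_k$, $Z_k$, independent of $\nu$, with $Z_0\subset X_0$ and $Z_k\subset X_{k-1}\cap X_k$ for $0<k<K$. Start from $P_{Z_0}u_0$ and solve the Galerkin equation in the fixed space $X_k$ on $[t_k,t_{k+1})$. At each interior time $t_k$, replace the state by its orthogonal projection onto $Z_k$.

For both models we consider the error
$$\mathcal E=\Big(\int_{\Theta'}\int_0^1\|u-\hat u\|_\Lambda^2\,dt\,d\nu\Big)^{1/2}.$$
It is equivalent to the relative error, since $1\le\|u\|_\Lambda\le L$. The best approximation from $E_{N'}(t)$ has error at most $LN'^{-\beta}$. This is the benchmark set by the DOD with learned coefficients.

## 4 Error and complexity analysis

### 4.1 Error decomposition and upper bound

Parabolic Galerkin estimates need projectors that are stable in the energy norm [13]. We obtain them by splitting each space into spectral bands. Set
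$$\mathcal L=1\ \text{ if } s=0,\qquad \mathcal L=\log N'\ \text{ if } s>0 .$$
Let $\Pi_b$ be the spectral projector of $\Lambda$ for $[2^{b-1},2^b)$ when $1\le b<B$, and let $\Pi_B$ be the one for $[2^{B-1},\infty)$. Choose $B\ge2$ minimal such that
$$\|\Pi_Bx\|\le N'^{-2\beta}\|x\|_\Lambda\quad\text{for all }x\in H.\tag{4.1}$$
Then $B\lesssim\mathcal L$. Indeed, $\|\Pi_Bx\|\le2^{(1-B)/2}\|x\|_\Lambda$, and for $s=0$ we have $\Pi_B=0$ once $2^{B-1}>\kappa$.

For a subspace $E$, put $E^\sharp=\sum_b\Pi_bE$. This space contains $E$ and has dimension at most $B\dim E$. We call $X$ *graded* if $X=X^\sharp$. A graded space can be enlarged to a graded space of any dimension up to $N_h$.

If $X$ is graded, then $P_X$ commutes with every $\Pi_b$. On $\ker\Pi_B$ it is therefore also orthogonal for the norm
$$\|x\|_*^2=\sum_{b<B}2^b\|\Pi_bx\|^2,\qquad \|x\|_\Lambda\le\|x\|_*\le\sqrt2\,\|x\|_\Lambda .\tag{4.2}$$

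**Lemma 1.** *Let $X$ be graded, $y\in X$, $u\in H$ and $v=u+\Pi_B(y-u)$. Then $\|u-P_Xv\|_\Lambda\le3\|u-y\|_\Lambda$.*

*Proof.* We have $u-P_Xv=\Pi_B(u-y)+(I-P_X)(I-\Pi_B)(u-y)$. Apply (4.2) to the second term. ∎

The next statement separates the error of approximation from the error of changing the space. For spaces linked by projections, estimates of this type are classical, see [12]. A continuous basis must link them by isometries. Random signs, introduced in the proof in Appendix A, make the transfer errors still add in squares.

**Proposition 2.** *Consider a problem in $\mathcal K$ and times $0=\tau_0<\dots<\tau_W=1$. Let $X_0,\dots,X_{W-1}$ have a common dimension $D\le N_h/3$, and let $Z_i\subset X_{i-1}\cap X_i$ for $0<i<W$. Put $P(t)=P_{X_i}$ on $[\tau_i,\tau_{i+1})$, and let $v(t,\nu)$ be Lipschitz. For every $\varepsilon>0$ there is a Lipschitz basis with $D$ modes such that*
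$$\mathcal E^2\le\varepsilon+C\int_{\Theta'}\Big[\|(u-v)(0)\|^2+\int_0^1\!\big(\|u-Pv\|_\Lambda^2+\|\dot u-\dot v\|^2\big)dt+\sum_{i=1}^{W-1}\|(I-P_{Z_i})v(\tau_i)\|^2\Big]d\nu .$$

**Theorem 3 (Upper bound).** *For every problem in $\mathcal K$ and every $N'\ge N_0$, there is a Lipschitz basis with at most $N'$ modes such that*
$$\mathcal E\lesssim (N'/\mathcal L)^{-\gamma}.$$

*Proof.* If $N_h\le N'$, take the whole space. Otherwise set
$$M=\Big\lfloor \frac{N'}{3(r+4)B}\Big\rfloor,\qquad D=(r+4)BM\le N_h/3 .$$
We give two constructions. Each defines an approximation $y$ of $u$ and applies Proposition 2 to $v=u+\Pi_B(y-u)$.

*The rate $\alpha$.* Let $E$ attain $d_M(\mathcal S)$ and let $y$ be the $\Lambda$-orthogonal projection of $u$ onto $E$. Take $W=1$ and $X_0=E^\sharp$. Lemma 1 and (4.1) give $\mathcal E\lesssim M^{-\alpha}$.

*The rate $\gamma'=\min\{\beta,\gamma_*\}$.* Put
$$\delta=M^{-\gamma'},\qquad n=\lceil\delta^{-1/\beta}\rceil\le M,\qquad m=\lfloor M/n\rfloor,\qquad W=\lceil\delta^{-1/r}/m\rceil,\qquad \tau_i=i/W .$$
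Divide each window $[\tau_i,\tau_{i+1}]$ into $m$ equal cells. The total number $K=mW$ of cells satisfies $\delta^{-1/r}\le K\le2N'^\beta$.

On each cell take $r+1$ equispaced nodes, including the endpoints. At a node $t$, let $y(t,\nu)$ be the $\Lambda$-orthogonal projection of $u(t,\nu)$ onto $E_n(t)$. Extend $y$ by piecewise polynomial interpolation of degree $r$. Comparison with the Taylor polynomial of degree $r-1$, and differentiation of the Lagrange basis, give
$$\|u-y\|_\Lambda\lesssim n^{-\beta}+K^{-r}\lesssim\delta,\qquad \|\dot y\|_\Lambda\lesssim K .$$
On the $i$-th window, $y$ takes values in a space $Y_i$ of dimension at most $(rm+1)n\le(r+1)M$. Define
$$Z_i=E_M(\tau_i)+\operatorname{span}\{e_1,\dots,e_M\},$$
and let $X_i$ be a graded space of dimension $D$ containing $Z_i+Z_{i+1}+Y_i$.

By Lemma 1 and (4.1),
$$\|u-Pv\|_\Lambda\lesssim\delta,\qquad \|\dot u-\dot v\|\lesssim N'^{-2\beta}K\lesssim\delta,\qquad W\|u-v\|^2\lesssim\delta^2 .$$
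Since $Z_i$ contains the first $M$ eigenvectors,
$$\|(I-P_{Z_i})u(\tau_i)\|^2\le\lambda_{M+1}^{-1}\,d_M(\mathcal S_{\tau_i})^2\lesssim M^{-2\beta-s}.$$
Finally, $W\le1+4\delta^{-1/\beta-1/r}/M$, and $\gamma'\le\gamma_*$ means that $\delta^{-1/\beta-1/r}\le\delta^2M^{2\beta+1+s}$. Hence $WM^{-2\beta-s}\le5\delta^2$, and Proposition 2 gives $\mathcal E\lesssim M^{-\gamma'}$.

The better of the two constructions has error $O(M^{-\gamma})$, and $M\gtrsim N'/\mathcal L$. ∎

### 4.2 Lower bound

The hard solution consists of short *pulses* and weak, slowly decaying *wakes*. A pulse and its wake begin in the same way. A basis that captures the pulse therefore also picks up the wake. There are too many wakes to follow until they have decayed, so most of their coefficients become error.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Let $n,m,K$ be positive integers, and put
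$$M=mn,\qquad \lambda=\lambda_{2M},\qquad h=\frac1{12K}.$$
We require
$$N_h\ge2M,\qquad M\ge10^5N',\qquad K\ge64\lambda m.\tag{4.3}$$
For $0\le k<K$, put $t_k=3kh$ and define, with $x=(t-t_k)/h$,
$$g_k(t)=\chi(x)-\chi(x-2),\qquad \phi_k(t)=\chi(x)-\chi\Big(\frac{x-2}{m}\Big).$$
Both functions take values in $[0,1]$. They agree up to time $t_k+2h$ and equal $1$ on $[t_k+h,t_k+2h]$. The pulse $g_k$ is supported in $[t_k,t_k+3h]$. The wake $\phi_k$ is supported in $T_k=[t_k,t_k+3mh]\subset[0,\tfrac12]$.

To each of the $Kn$ indices $i=(k,j)$, $1\le j\le n$, assign the eigenvector
$$\psi_i=e_{M+(k\bmod m)n+j}.$$
Its eigenvalue $\lambda(i)$ lies in $[\lambda_{M+1},\lambda]$. For almost every $t$, the vectors $\psi_{(k,j)}$ with $t\in T_k$ are distinct, and hence orthonormal.

Now let $\mathcal A=\Lambda$ and fix a continuous basis. For a smooth path $y$, write $\hat y$ for the Galerkin solution with source $\dot y+\Lambda y$ and initial datum $y(0)$. The map $y\mapsto\hat y$ is linear. Set
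$$G_i=\int_0^1\|g_k\psi_i-\widehat{g_k\psi_i}\|_\Lambda^2\,dt,\qquad \Phi_i=\int_0^1\|\phi_k\psi_i-\widehat{\phi_k\psi_i}\|_\Lambda^2\,dt .$$

**Lemma 4.** *Assume (4.3). For every continuous basis with at most $N'$ modes, at least half of the indices $i$ satisfy*
$$G_i\ge\lambda_{M+1}h/4\qquad\text{or}\qquad\Phi_i\ge1/64 .$$

*Proof.* We first show that the basis misses most of the decay of most wakes. Put
$$\varrho_i=\frac3{mh}\int_{T_k}\|P(t)\psi_i\|\,dt .$$
The Cauchy–Schwarz inequality, the orthonormality above and $\operatorname{tr}P(t)\le N'$ give
$$\sum_i\varrho_i^2\le\frac{27}{mh}\int_0^{1/2}\sum_{i:\,t\in T_k}\|P(t)\psi_i\|^2\,dt\le\frac{27N'}{2mh}=162\,Kn\,\frac{N'}{M}.$$
Since $256\cdot162<10^5/2$, at least half of the indices have $\varrho_i\le1/16$. Fix such an index, suppose that $G_i<\lambda_{M+1}h/4$, and let $w=\widehat{\phi_k\psi_i}$.

By uniqueness in (3.2), $w=\widehat{g_k\psi_i}$ up to time $t_k+2h$. If $\|w\|\le\frac12$ held on all of $[t_k+h,t_k+2h]$, we would obtain
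$$G_i\ge\int_{t_k+h}^{t_k+2h}\lambda(i)\big(1-\langle w,\psi_i\rangle\big)^2dt\ge\lambda_{M+1}h/4 .$$
So that interval contains a time $t_*$ with $\|w(t_*)\|>\frac12$.

On $[t_*,1]$, write $w=w^0+w^1$. Here $w^0$ is the Galerkin solution with zero source and $w^0(t_*)=w(t_*)$, while $w^1$ carries the source and starts from zero. Use the norm $[y]=(\int_{t_*}^1\|y\|_\Lambda^2\,dt)^{1/2}$. By (3.3),
$$\|w^0(t)\|^2+2\int_{t_*}^t\|w^0\|_\Lambda^2\,dt'>\tfrac14 .$$
Integrate this over $t\in[\frac12,1]$ and use $\|\cdot\|\le\|\cdot\|_\Lambda$. The result is $2[w^0]^2\ge\frac18$, that is, $[w^0]\ge\frac14$.

The source is $f_i=(\dot\phi_k+\lambda(i)\phi_k)\psi_i$. For $t\ge t_*$ we have $|\dot\phi_k|\le2/(mh)$, and (4.3) gives $\lambda\le1/(mh)$. Thus $\int_{t_*}^1\|Pf_i\|\,dt\le\varrho_i$. Identity (3.3) now yields first $\sup_t\|w^1(t)\|\le\varrho_i$ and then $[w^1]\le\varrho_i\le\frac1{16}$.

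Finally, $[\phi_k\psi_i]^2\le3\lambda mh\le\frac1{256}$ by (4.3). Therefore
$$\sqrt{\Phi_i}\ge[w^0]-[w^1]-[\phi_k\psi_i]\ge\tfrac18 .\qquad∎$$

**Theorem 5 (Lower bound).** *Let $\Lambda$ satisfy Assumption 1, and let $q\ge1+r/\beta$, $N'\ge N_0$ and $N_h\ge CN'$. There is a problem in $\mathcal K$ with $\mathcal A=\Lambda$ on which every continuous basis with at most $N'$ modes has*
$$\mathcal E\gtrsim N'^{-\gamma}.$$

*Proof.* We begin with the case $\gamma<\beta$, in which $\gamma=\max\{\alpha,\gamma_*\}$.

*Choice of parameters.* Put
$$\delta=N'^{-\gamma},\qquad n=\lceil\delta^{-1/\beta}\rceil\le N',\qquad K=\lceil\delta^{-1/r}\rceil,\qquad m=\lceil10^5N'/n\rceil .$$
Then $M\asymp N'$ and $\lambda_{M+1}\asymp\lambda\asymp N'^s$. From $\gamma\ge\gamma_*$ we get
$$Kn\ge\delta^{-1/\beta-1/r}\ge\delta^2N'^{\,2\beta+1+s}.\tag{4.4}$$
Consequently $K/(\lambda m)=Kn/(\lambda M)\gtrsim N'^{\,2(\beta-\gamma)}$. So (4.3) holds for $N'\ge N_0$ and $N_h\ge CN'$.

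Choose distinct frequencies $\omega_i\in\{1,\dots,\lceil(Kn)^{1/q}\rceil\}^q$, and put
$$\zeta_i(\nu)=\sqrt2\cos(2\pi\omega_i\cdot\nu),\qquad \xi_i(\nu)=\sqrt2\sin(2\pi\omega_i\cdot\nu).$$
Together with the constant $1$, these functions are orthonormal in $L^2(\Theta')$. For a small constant $c_1>0$, define
$$u=\lambda_1^{-1/2}e_1+c_1(u_{\rm p}+u_{\rm w}),\qquad u_{\rm p}=\frac{\delta}{\sqrt{\lambda n}}\sum_i\zeta_i\,g_k\psi_i,\qquad u_{\rm w}=\frac{M^{-\beta}}{\sqrt{\lambda M}}\sum_i\xi_i\,\phi_k\psi_i .\tag{4.5}$$
This function solves (2.1) with $f=\dot u+\Lambda u$ and $u_0=\lambda_1^{-1/2}e_1$.

*Membership in $\mathcal K$.* At each time, $u_{\rm p}$ involves at most $n$ orthonormal vectors and $u_{\rm w}$ at most $M$. Hence
$$\|u_{\rm p}\|_\Lambda\le\sqrt2\,\delta,\qquad \|u_{\rm w}\|_\Lambda\le\sqrt2\,M^{-\beta}\le\sqrt2\,\delta .$$
The widths are bounded as follows.

- The span of $e_1$ approximates $\mathcal S$ with error $O(c_1\delta)$. We have $\delta\lesssim n^{-\beta}$, and $\delta\lesssim M^{-\alpha}$ because $\gamma\ge\alpha$. This bounds $d_N(\mathcal S_t)$ for $N\le n$ and $d_N(\mathcal S)$ for $N\le M$.
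- Adding the $n$ directions of the current pulse leaves an error $O(c_1M^{-\beta})$. This bounds $d_N(\mathcal S_t)$ for $n<N\le M$.
- For $N>M$, all widths vanish.

Each time derivative costs a factor $O(K)$. So does each derivative in $\nu$, since $Kn\le2K^{1+r/\beta}\le2K^q$. All derivatives of $u_{\rm p}+u_{\rm w}$ of order at most $r$ are therefore $O(\delta K^r)=O(1)$. Also $\|u\|_\Lambda\ge1$, because no $\psi_i$ equals $e_1$. So Assumption 3 holds if $c_1$ is small enough.

*The error.* Linearity, orthonormality in $\nu$, Lemma 4 and (4.4) give
$$\mathcal E^2\ge\frac{c_1^2}{\lambda}\sum_i\Big(\frac{\delta^2}{n}G_i+M^{-2\beta-1}\Phi_i\Big)\gtrsim\min\Big\{\delta^2,\ \frac{Kn}{\lambda M^{2\beta+1}}\Big\}\gtrsim\delta^2 .$$

In the remaining case $\gamma=\beta$, take $M=2N'$, $\lambda=\lambda_{2M}$ and the stationary solution
$$u=\lambda_1^{-1/2}e_1+c_1\frac{M^{-\beta}}{\sqrt{\lambda M}}\sum_{j=1}^M\xi_j\,e_{M+j},$$
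with distinct frequencies of size $O(M^{1/q})$. It belongs to $\mathcal K$ as before, since $r/q\le\beta$. Its mean-square $\Lambda$-distance to any space of dimension at most $N'$ is at least
$$c_1^2M^{-2\beta-1}\frac{\lambda_{M+1}}{\lambda}(M-N')\gtrsim N'^{-2\beta}.\qquad∎$$

The problem in Theorem 5 depends on $N'$. At the cost of a logarithm, one problem works for all $N'$.

**Corollary 6.** *Let $\beta>rs$ and $q\ge1+r/\beta$. There is a problem in $\mathcal K$ with $\mathcal A=\Lambda$ such that, for all $N_0\le N'\le N_h/C$, every continuous basis with at most $N'$ modes has $\mathcal E\gtrsim N'^{-\gamma}(\log N')^{-2}$.*

*Proof.* The condition $\beta>rs$ is equivalent to $\gamma<\beta$. Add the perturbations in (4.5) for all admissible $N'=2^l$, with weights $l^{-2}$ and disjoint sets of frequencies. The numbers $K_ln_l$ grow geometrically, so level $l$ can still use frequencies of size $O((K_ln_l)^{1/q})$. The derivative bounds are then summable.

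The numbers $n_l$ and $M_l$ also grow geometrically. For a small constant $c$, a space of dimension $N$ can thus contain $e_1$, all current pulses with $n_l\le cN$, and all wakes with $M_l\le cN$. The remainder is $O(N^{-\beta})$. Similarly, retaining all levels with $M_l\le cN$ gives $d_N(\mathcal S)\lesssim N^{-\gamma}\le N^{-\alpha}$. So the problem lies in $\mathcal K$ for small $c_1$.

The errors of different levels are orthogonal in $\nu$. Apply the error estimate of Theorem 5 to the level with $2^{l-1}<N'\le2^l$. ∎

**Remark 1.** In dynamical low-rank and dynamically orthogonal approximation, the tangent space contains $\operatorname{ran}V(t)\otimes L^2(\Theta')$, so the approximation satisfies the Galerkin equation. Theorem 5 therefore applies whenever such an approximation exists on $[0,1]$, has absolutely continuous modes, and starts from the projection of $u_0$. It does not cover Petrov–Galerkin models or integrators that truncate the state.

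### 4.3 Comparison of continuous bases and resets

The lower bound rests on (3.3). A reset removes energy without dissipating it, and this suffices to recover the exponent $\beta$. The construction arranges the slice spaces as in Fenwick's tree for partial sums [14]. The same device is used in [15] to keep accumulated errors logarithmic. The proof is in Appendix A.

**Theorem 7.** *For every problem in $\mathcal K$ and every $N'\ge N_0$, there is a Galerkin ROM with resets and $\dim X_k\le N'$ such that*
$$\sup_{\nu\in\Theta'}\Big(\int_0^1\|u-\hat u\|_\Lambda^2\,dt\Big)^{1/2}\lesssim\sqrt{\log N'}\,\Big(\frac{N'}{\mathcal L\log N'}\Big)^{-\beta}.$$

Thus, when $\beta>rs$, Theorem 5 does not extend to models with resets.

## 5 Examples

**Exponents.** Table 1 evaluates (1.1) for $r=1$, the regularity assumed in [1]. Here $q=2$ always suffices for the lower bound, and $\gamma/\beta\to2/3$ as $\beta\to\infty$.

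| Operator | $s$ | $\gamma_*$ | $\gamma$ for $\beta=2$ | $\gamma$ for $\beta=4$ |
|---|---|---|---|---|
| Bounded | $0$ | $\beta(2\beta+1)/(3\beta+1)$ | $10/7$ | $36/13$ |
| Diffusion, $d=3$ | $2/3$ | $\beta(6\beta+5)/(9\beta+3)$ | $34/21$ | $116/39$ |
| Diffusion, $d=2$ | $1$ | $2\beta(\beta+1)/(3\beta+1)$ | $12/7$ | $40/13$ |
| Diffusion, $d=1$ | $2$ | $\beta(2\beta+3)/(3\beta+1)$ | $2$ | $44/13$ |

*Table 1. Worst-case exponents of continuous Galerkin ROMs for $r=1$.*

For $r=1$, $s=0$, $\alpha=1$ and $1<\beta\le(1+\sqrt3)/2$, we have $\gamma=\alpha$. In this range a continuously moving Galerkin basis has no better worst-case order than a fixed one, although the DOD with learned coefficients does.

**The optimal DOD.** The bases of Theorem 3 are not chosen to minimize the DOD loss. The minimizer of that loss, called the *optimal DOD* in [1], spans at each time the leading eigenvectors of the slice correlation operator. It can be far worse as a Galerkin basis.

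**Proposition 8.** *Let $\Lambda=I$, $r=1$ and $N_h>N'\ge2$. There is a problem in $\mathcal K$ with $\mathcal A=I$ whose optimal DOD space of dimension $N'$ is unique and smooth in time, and whose Galerkin solution in that space has $\mathcal E\gtrsim1$.*

*Proof.* Put $\sigma=N'^{-\beta-1/2}$ and $\xi_j=\sqrt2\cos(2\pi j\nu_1)$. Define
$$v(t)=\cos(t/\sigma)\,e_{N'}+\sin(t/\sigma)\,e_{N'+1},\qquad v^\perp=\sigma\dot v,$$
$$u=e_1+c_1\sigma\Big(2\sum_{j=2}^{N'-1}\xi_je_j+2\xi_{N'}v+\xi_{N'+1}v^\perp\Big).$$
The solution stays in a space of dimension $N'+1$, and $\|u-e_1\|\lesssim c_1N'^{-\beta}$. Its first derivatives are $O(c_1)$. So the problem lies in $\mathcal K$ for a small constant $c_1$.

The nonzero correlation eigenvalues are $1$, then $4c_1^2\sigma^2$ with multiplicity $N'-1$, then $c_1^2\sigma^2$. The optimal space is therefore $\operatorname{span}\{e_1,\dots,e_{N'-1},v(t)\}$. By (3.1) and $\hat u\perp v^\perp$, the component $a=\langle v,u-\hat u\rangle$ satisfies
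$$\dot a=\sigma^{-1}\langle v^\perp,u\rangle-a=c_1\xi_{N'+1}-a,\qquad a(0)=0 .$$
Hence $\mathcal E^2\ge c_1^2\int_0^1(1-e^{-t})^2\,dt\ge c_1^2/6$. ∎

## 6 Conclusion

We have determined how far the time-dependent DOD can be improved by replacing its coefficient network with Galerkin projection. On the hybrid-type class of Section 2, with $q\ge1+r/\beta$ and $N_h\ge CN'$, the best continuous basis has the worst-case exponent (1.1). This falls short of the slice exponent exactly when $\beta>rs$, regardless of how the basis is trained. Resets close the gap up to logarithms.

Our lower bound uses a source term and finite smoothness in time. Whether a comparable loss occurs for autonomous problems without a source remains open, as does the necessity of the logarithmic factors in Theorems 3 and 7.

## Appendix A Deferred proofs

### Proof of Proposition 2

*Random frames.* Fix isometries $O_i$ from $X_{i-1}\ominus Z_i$ onto $X_i\ominus Z_i$. Let $\epsilon_i$ be independent uniform signs, and write $\mathbb E$ for the expectation over them. The map
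$$R_i=P_{Z_i}+\epsilon_iO_i(I-P_{Z_i})$$
is an isometry from $X_{i-1}$ onto $X_i$. Choose an isometry $V_0:\mathbb R^D\to X_0$. Put $V_i=R_iV_{i-1}$, and $V(t)=V_i$ on $[\tau_i,\tau_{i+1})$. Define $\hat u=Vz$ by
$$\dot z=V^*\big(f-\mathcal A(Vz)\big),\qquad z(0)=V_0^*u_0 .\tag{A.1}$$
Then $\hat u$ solves the Galerkin equation in $X_i$ on each window, and $\hat u(\tau_i^+)=R_i\hat u(\tau_i^-)$.

*Estimates inside a window.* Fix $\nu$, and put
$$\theta=Pv-\hat u,\qquad \eta=u-Pv,\qquad F=\|\eta\|_\Lambda^2+\|\dot u-\dot v\|^2 .$$
Inside a window,
$$\dot\theta=P(\dot v-\dot u)-P(\mathcal Au-\mathcal A\hat u).\tag{A.2}$$
Test with $\theta$ and add and subtract $\mathcal A(u-\eta)$. Assumption 2 and Young's inequality give
$$\tfrac d{dt}\|\theta\|^2+\ell^{-1}\|\theta\|_\Lambda^2\le3\ell\|\theta\|^2+\ell^3F.\tag{A.3}$$
Let $\bar\theta=\mathbb E\theta$ and $x=(\mathbb E\|\theta\|_\Lambda^2)^{1/2}$. Then $\|\bar\theta\|_\Lambda\le x$ and $\mathbb E\|u-\hat u\|_\Lambda\le\|\eta\|_\Lambda+x$. Averaging (A.2) and testing with $\bar\theta$ gives
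$$\tfrac d{dt}\|\bar\theta\|^2\le\|\bar\theta\|^2+\ell F+3\ell x^2 .$$
Consequently $\Psi=\mathbb E\|\theta\|^2+(6\ell^2)^{-1}\|\bar\theta\|^2$ satisfies
$$\dot\Psi+(2\ell)^{-1}x^2\le3\ell\Psi+CF.\tag{A.4}$$

*Estimates at a transfer.* At $\tau_i$, write $Z=Z_i$ and $\rho=(I-P_Z)v(\tau_i)$. The definition of $R_i$ gives
$$\theta^+=P_Z\theta^-+P_{X_i}\rho+\epsilon_iO_i\big((I-P_Z)\theta^--P_{X_{i-1}}\rho\big).$$
Here $P_{X_i}\rho\perp Z$, and $\epsilon_i$ is independent of $\theta^-$. With $a=\|(I-P_Z)\bar\theta^-\|$, we obtain
$$\mathbb E\|\theta^+\|^2\le\mathbb E\|\theta^-\|^2+2\|\rho\|^2+2a\|\rho\|,\qquad \|\bar\theta^+\|^2\le\|\bar\theta^-\|^2-a^2+\|\rho\|^2 .$$
The term $-a^2$ absorbs the cross term:
$$\Psi^+-\Psi^-\le3\|\rho\|^2+2a\|\rho\|-\frac{a^2}{6\ell^2}\le(3+6\ell^2)\|\rho\|^2 .$$
Moreover, $\Psi(0)\le2\|(u-v)(0)\|^2$. Gronwall's lemma applied to (A.4) now bounds $\int_0^1x^2\,dt$ by a constant times the bracket in Proposition 2. Since $u-\hat u=\eta+\theta$, the same bound holds for $\mathbb E\int_0^1\|u-\hat u\|_\Lambda^2\,dt$. Integrate over $\nu$ and fix signs for which $\mathcal E^2$ is at most its expectation.

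*Passage to a Lipschitz basis.* Since $N_h\ge3D$, there is an isometry $U_i:\mathbb R^D\to H$ with range orthogonal to $X_{i-1}+X_i$. On $[\tau_i,\tau_i+\sigma]$, replace the jump of $V$ by the two consecutive quarter turns
$$V_{i-1}\cos\varphi+U_i\sin\varphi,\qquad U_i\cos\varphi+V_i\sin\varphi,\qquad 0\le\varphi\le\pi/2 .$$
The resulting Lipschitz basis $V^\sigma$ satisfies $(V^\sigma)^*\dot V^\sigma=0$. Its Galerkin system (3.2) is therefore (A.1) with $V^\sigma$ in place of $V$.

The map $y\mapsto f-\mathcal Ay=\dot u+\mathcal Au-\mathcal Ay$ is Lipschitz and bounded on bounded sets, uniformly in $(t,\nu)$. The frames $V^\sigma$ and $V$ differ on a set of measure at most $W\sigma$. By Gronwall's lemma, the coefficients converge uniformly as $\sigma\to0$, and so the errors $\mathcal E$ converge. Taking $\sigma$ small proves the claim. ∎

### Proof of Theorem 7

*The spaces.* Put
$$J=\lceil\beta\log_2N'\rceil,\qquad K=2^J,\qquad t_k=k/K,\qquad n=\Big\lfloor\frac{N'}{2(J+1)B}\Big\rfloor .$$
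For $1\le l\le K$, let $\pi(l)$ be $l$ with its lowest binary one removed, and let $I_l=\{\pi(l)+1,\dots,l\}$. These sets are distinct dyadic blocks, so each $k$ lies in at most $J+1$ of them. Also, $k\in I_l$ implies $I_k\subset I_l$. Indeed, the two blocks are nested, and $I_l\subset I_k$ would force $l\le k\le l$.

Define the graded spaces
$$Z_0=E_n(0)^\sharp,\qquad Z_k=\sum_{l:\,k\in I_l}E_n(t_l)^\sharp,\qquad X_k=Z_k+Z_{k+1}.$$
Then $\dim X_k\le N'$, $E_n(t_k)\subset Z_k$, and
$$Z_k\subset Z_i\quad\text{for all }i\in I_k.\tag{A.5}$$

*A comparison path.* Let $y$ be the piecewise linear interpolant of the $\Lambda$-orthogonal projections of $u(t_k)$ onto $E_n(t_k)$, and let $v=u+\Pi_B(y-u)$. By (4.1) and $N'^\beta\le K\le2N'^\beta$,
$$\|u-v\|_\Lambda+\|\dot u-\dot v\|\lesssim n^{-\beta}.$$
Let $\tilde v$ start from $P_{Z_0}v(0)$, solve $\dot{\tilde v}=P_{X_k}\dot v$ on $[t_k,t_{k+1})$, and undergo the same resets as $\hat u$. Put
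$$\Delta_k=(v-\tilde v)(t_k^+),\qquad \rho_k=(I-P_{Z_k})v(t_k)=(I-P_{Z_k})(I-\Pi_B)(u-y)(t_k).$$
Then $\Delta_0=\rho_0$ and $\Delta_k=P_{Z_k}\Delta_{k-1}+\rho_k$. By (A.5), $P_{Z_k}\Delta_i=P_{Z_k}\Delta_{i-1}$ for $i\in I_k$. Hence
$$\Delta_k=P_{Z_k}\Delta_{\pi(k)}+\rho_k .$$
All these vectors lie in $\ker\Pi_B$, and the two terms on the right are orthogonal for the norm (4.2). Thus
$$\|\Delta_k\|_*^2\le\|\Delta_{\pi(k)}\|_*^2+2L^2n^{-2\beta}.$$
At most $J$ applications of $\pi$ lead from $k$ to $0$, so $\|\Delta_k\|_\Lambda^2\le2(J+1)L^2n^{-2\beta}$.

On $[t_k,t_{k+1})$ we have $\Pi_By\in X_k$, and therefore
$$v(t)-\tilde v(t)-\Delta_k=(I-P_{X_k})(I-\Pi_B)\big(u(t)-u(t_k)\big).$$
The right-hand side has energy norm at most $\sqrt2L/K$. It follows that $\|u-\tilde v\|_\Lambda\lesssim\sqrt J\,n^{-\beta}$.

*The Galerkin error.* The difference $\theta=\tilde v-\hat u$ satisfies (A.2), and hence (A.3) with $\eta=u-\tilde v$. Resets do not increase $\|\theta\|$, and $\|\theta(0)\|\lesssim n^{-\beta}$. Gronwall's lemma gives
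$$\int_0^1\|u-\hat u\|_\Lambda^2\,dt\lesssim J\,n^{-2\beta}$$
for every $\nu$. Since $J\lesssim\log N'$ and $n\gtrsim N'/(\mathcal L\log N')$, this is the claim. ∎
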